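# How Stable Is the Causal Markov Condition for Value?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value Causal Markov Condition (v-CMC) of Vassend (2026) requires a utility function to satisfy every independence given by $v$-separation in a causal DAG. We determine how far a utility can be from obeying the condition when each of these independencies holds to within $\varepsilon$. For $n$ binary variables, height $h$, and a fixed bound $d\ge2$ on the number of children, the worst-case distance is $\Theta(h+n/\log n)\,\varepsilon$. On child-closed sets it is $\Theta(h)\,\varepsilon$, however many variables there are. The rate $\Theta(h)\,\varepsilon$ also holds for log-probabilities and Bayesian networks, on all sets. The probability–value duality therefore does not extend to approximate independence: already at height one, the two sides differ by a factor of order $n/\log n$. We also show that the cost per layer is $2^d$, up to a factor polynomial in $d$.

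## 1 Introduction

In the exact theory of causal graphs, probability and value behave alike. Vassend (2026) shows that reversing the arrows and replacing ratios by differences turns the Causal Markov Condition into a principle for utilities. This principle has equivalent local, global, and decomposition forms, and a sound and complete graphical criterion, $v$-separation. He suggests using the criterion to test reported utilities against causal assumptions.

Any such test needs a tolerance. Suppose a patient scores combinations of treatments and symptoms, and every independence required by the graph holds to within one point. We would like to conclude that small adjustments to the scores would make them obey the v-CMC. The induction behind Vassend's equivalence theorem loses one point per variable, and it only covers child-closed sets. For a large model this guarantees very little.

This paper determines how far the guarantee can be improved. We show that (i) on child-closed sets, and for bounded out-degree, the loss is proportional to the number of *layers*, however wide they are; (ii) the loss at each layer is unavoidable, and grows essentially like the size of a local utility table; and (iii) on other sets there is a further loss, of exact order $n/\log n$, which has no probabilistic counterpart.

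### 1.1 Related work

Subtractive conditional value is due to Brafman and Engel (2010) and Bradley (2017). Like Vassend (2026), they treat exact independence.

The closest mathematical result is the theorem of Kalton and Roberts (1983): a nearly additive set function is near an additive one, with a constant independent of the ground set. Feige, Feldman, and Talgam-Cohen (2017) and Ho and Kania (2026), among others, improve the constant. In our terms these results concern a graph with no edges and one fixed realization. Chierichetti, Dasgupta, and Kumar (2020) give polynomial lower bounds for the corresponding question about submodularity.

For Bayesian networks, Kenig (2021) bounds the conditional mutual information of any $d$-separated triple by a sum over a recursive basis. That result carries errors from some independencies to others. We assume that *all* the independencies nearly hold and ask for the uniform distance to an exact model. We know of no earlier sharp bounds for this problem on DAGs, for either probability or value.

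Several ingredients of our proofs are borrowed. Lotteries with equal marginals are a standard test of additive structure (Bacchus and Grove, 1995; Feige et al., 2017). Reconciling overlapping local descriptions is the idea behind agreement testing (Dinur, Filmus, and Harsha, 2019). Our treatment of omitted descendants adapts the c-components of Tian and Pearl (2002). The lower bounds use separating systems (Friedman, Graham, and Ullman, 1969) and the standard Parseval bound on list sizes for the Hadamard code.

## 2 Setup, notation, and standing assumptions

Let $G$ be a DAG on a set $V$ of $n$ variables with states $\pm1$. Its *height* is the number of edges in a longest directed path. Its *out-degree* is the largest number of children of a node. The *family* of $v$ is $F_v=\{v\}\cup\mathrm{Ch}(v)$. Write $\overline S$ for $S$ together with its descendants, and call $S$ *closed* (child-closed) if $S=\overline S$.

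A *utility* gives a real number $u(x_S)$ to every realization $x_S$ of every $S\subseteq V$, with $u(\emptyset)=0$. Conditional value is $u(x_A\mid x_C)=u(x_{A\cup C})-u(x_C)$. A *Jeffrey desirability* is a utility of the form $u(x_S)=\mathbb E_p[U\mid x_S]$, where $p$ is a strictly positive distribution and $\mathbb E_pU=0$. We write $\mathbb E_0$ for expectation under the uniform distribution.

**Definition 1 (Defect).** For disjoint $A,B,C$ and a realization $x$, put
$$\Delta u=u(x_{A\cup B\cup C})+u(x_C)-u(x_{A\cup C})-u(x_{B\cup C}).$$
The *defect* $\delta(u)$ is the maximum of $|\Delta u|$ over all $x$ and all triples in which $C$ $v$-separates $A$ from $B$. We call $u$ *compatible* if $\delta(u)=0$, that is, if it obeys the global v-CMC.

Compatible utilities form a vector space. Note that $\Delta u=0$ whenever $u(x_S)$ depends only on $x_{S\cap J}$ for a set $J$ that misses $A$ or misses $B$.

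By definition, $v$-separation is $d$-separation in the reversed graph $G^{\rm Rev}$. For closed $W$, let $M_W$ be the undirected graph on $W$ that joins two nodes when both lie in $F_v$ for some $v\in W$. The moralization criterion of Lauritzen et al. (1990) then says:

> $C$ $v$-separates $A$ from $B$ if and only if every path from $A$ to $B$ in $M_{\overline{A\cup B\cup C}}$ meets $C$.

In particular, no clique of that graph meets both sides of a separated triple.

Let $\partial_WA$ be the set of neighbors of $A$ in $M_W$ that lie outside $A$. For $A\subseteq W$, the criterion gives
$$\bigl|u(x_A\mid x_R)-u(x_A\mid x_{\partial_WA})\bigr|\le\delta(u)\qquad\text{if }\ \partial_WA\subseteq R\subseteq W\setminus A.\tag{1}$$
List a closed set $W$ with children before parents, and apply (1) to the last node of each initial segment. This gives the baseline bound
$$\Bigl|u(x_W)-\sum_{v\in W}u(x_v\mid x_{\mathrm{Ch}(v)})\Bigr|\le n\,\delta(u).\tag{2}$$

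**Definition 2 (Stability constants).** Let $K(G)$ be the least $K\ge0$ such that, for every utility $u$,
$$\inf_{\tilde u\text{ compatible}}\ \max_{S,\,x_S}\ |u(x_S)-\tilde u(x_S)|\le K\,\delta(u).$$
We call the left side the *distance* of $u$ from compatibility. Define $K^{\rm cl}(G)$ in the same way, with the maximum restricted to closed $S$. Define $K^{\rm pr}(G)$ with the maximum over all $S$, but with $u=\log p$ and $\tilde u=\log\tilde p$ for strictly positive distributions $p$ and $\tilde p$.

In the last case, $\tilde p$ ranges over the positive Bayesian networks on $G^{\rm Rev}$. Thus $K^{\rm pr}$ is the probabilistic dual of $K$. None of the three constants depends on the unit of utility.

## 3 Statement and explanation of the stability bounds

Write $K(n,h,d)$ for the maximum of $K(G)$ over DAGs with $n$ nodes, height at most $h$, and out-degree at most $d$. Use the same notation for the other two constants. Our main result is the following.

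**Theorem 1 (Sharp rates).** *Fix $d\ge2$. Uniformly over $n\ge3$ and $1\le h<n$,*
$$K^{\rm pr}(n,h,d)=\Theta(h),\qquad K^{\rm cl}(n,h,d)=\Theta(h),\qquad K(n,h,d)=\Theta\Bigl(h+\frac n{\log n}\Bigr).$$

We complete its proof in Section 5. The upper bounds hold in a more explicit form.

**Theorem 2 (Upper bounds).** *Let $G$ have $n\ge2$ nodes, height $h$, and out-degree at most $d$, where $d\ge1$. Then:*

1. $K^{\rm cl}(G)\le901\cdot2^d(h+1)$ *and* $K^{\rm pr}(G)\le1802\cdot2^d(h+1)$.
2. $K(G)\le901\cdot2^d(h+1)+O(d^2n/\log n)$, *with an absolute implied constant.*
3. $K(G)\le2n$.

The proof is in Appendix C. Its idea is that, for a fixed realization, the conditional value of a subset of one layer is a nearly additive set function. The Kalton–Roberts theorem supplies weights for the whole layer at constant cost. Averaging over realizations then makes each weight depend on a single family. A set that is not closed needs an additional term for each connected group of omitted descendants, and these terms account for the $n/\log n$.

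## 4 Examples that attain the bounds

We first record a way to certify distance from compatibility.

**Lemma 1 (Lottery test).** *Let $\mathbb E_0U=0$ and $u(x_S)=\mathbb E_0[U\mid x_S]$, and suppose $\delta(u)\le\varepsilon$. Let $\mu_+$ and $\mu_-$ be lotteries over complete outcomes with the same marginal on every family. Suppose $U=\pm M$ on the support of $\mu_\pm$, where $M>0$. Then every compatible utility differs from $u$ by at least $M$ at some complete outcome, and all three stability constants are at least $M/\varepsilon$.*

*Proof.* By (2), a compatible $\tilde u(x_V)$ is a sum of functions of families, so both lotteries give it the same expectation. The two expectations of $u-\tilde u$ therefore differ by $2M$. This proves the claims about utilities.

For probabilities, take $p_\tau=2^{-n}(1+\tau U)$ with $\tau>0$ small. Then
$$\log p_\tau(x_S)=-|S|\log2+\tau u(x_S)+O(\tau^2).$$
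The first term is compatible. So the defect is at most $\tau\varepsilon+O(\tau^2)$ and the distance is at least $\tau M-O(\tau^2)$. Let $\tau\to0$. ∎

Now consider a process with three bits at each time, each of which affects two bits at the next time. Its layers are $L_j=\{X_{j,0},X_{j,1},X_{j,2}\}$ for $0\le j\le h$. Its arrows are
$$X_{j+1,i}\to X_{j,i},\qquad X_{j+1,i}\to X_{j,i+1}\qquad(i\bmod3).$$
We call this graph the *ladder*. Every node has at most two parents and two children.

**Theorem 3 (Every layer costs).** *On the ladder there is a Jeffrey desirability $u$ with $\delta(u)\le1$ whose distance from compatibility is $\max|u|=h+1$. All three stability constants are at least $h+1=n/3$.*

*Proof.* Let $\chi_j$ be the product of the three states in $L_j$, and let $U=\sum_j\chi_j$. Then
$$u(x_S)=\mathbb E_0[U\mid x_S]=\sum_{j:\,L_j\subseteq S}\chi_j.$$
Fix a separated triple and put $W=\overline{A\cup B\cup C}$. The $j$th term contributes to $\Delta u$ only if $L_j\subseteq A\cup B\cup C$ and $L_j$ meets both $A$ and $B$. It then contributes $\pm1$.

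If a higher layer is also contained in $A\cup B\cup C$, then $L_{j+1}\subseteq W$. This makes $L_j$ a clique of $M_W$, so it cannot meet both $A$ and $B$. Hence at most one layer contributes, and $\delta(u)\le1$.

Under $\mu_\pm$, draw the layers independently, each uniformly subject to $\chi_j=\pm1$. No family contains a whole layer, so every family is uniformly distributed under both lotteries. Apply Lemma 1 with $M=h+1$. The zero utility attains this distance. ∎

The example depends on the direction of the arrows: a test that looks at one layer thereby loses every separation within the layers below it. Together with Theorem 2, it shows that
$$\lfloor n/3\rfloor\le\max_{|V|=n}K(G)\le2n.$$

The same mechanism, with a code in place of each parity, shows that the base of the exponential in Theorem 2 is optimal.

**Theorem 4 (Cost per layer).** *If $d\ge5$, $h\ge1$, and $n\ge2^{3d^2}h$, then*
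$$K^{\rm cl}(n,h,d),\ K^{\rm pr}(n,h,d)\ \ge\ \frac{2^d\,h}{528\,d^4}.$$

The proof is in Appendix D.

## 5 The limits of the probability–value duality

So far probability and value have obeyed the same bounds. But a multiplicative approximation to a joint distribution passes to all its marginals, whereas an approximation to the utility of complete outcomes need not pass to partial descriptions. The next result shows how large the resulting difference can be.

**Theorem 5 (Instability at height one).** *Let $m\ge1$ and $k=2^m$. There is a DAG with height one, out-degree two, and at most $25mk$ nodes, and a utility $u$ on it, such that:*

1. *$u$ vanishes on every closed set;*
2. *$\delta(u)\le8$;*
3. *the distance of $u$ from compatibility is at least $k$.*

*Moreover, there are Jeffrey desirabilities whose defects and distances converge to those of $u$.*

The proof is in Appendix E. On these graphs $K=\Omega(n/\log n)$, while $K^{\rm pr}$ is bounded by an absolute constant.

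*Proof of Theorem 1.* The upper bounds are Theorem 2. For the lower bounds, we may pad any example with isolated nodes that its utility ignores. This does not increase the defect, and a compatible utility on the padded graph restricts to one on the original graph.

The ladder with $\min\{h+1,\lfloor n/3\rfloor\}$ layers gives $\Omega(h)$ for all three constants. For $n\ge50$, Theorem 5 with the largest $m$ such that $25m2^m\le n$ gives $K=\Omega(n/\log n)$. The ladder covers the remaining $n$. Finally, the larger of two lower bounds is at least half their sum. ∎

## 6 Implications and applications

### 6.1 Separation as a diagnostic

Rescale the utility in Theorem 3 so that its values lie in $[-1,1]$. It then passes every $v$-separation test with tolerance $3/n$. Yet it puts one lottery at the top of the scale and another at the bottom, and every compatible expected-utility maximizer is indifferent between the two.

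A diagnostic must therefore, in the worst case, use a tolerance inversely proportional to the height of the graph. For bounded out-degree, Theorem 2 shows that such a tolerance suffices for complete outcomes and all other closed sets. Theorem 5 shows that it does not suffice for arbitrary partial descriptions.

### 6.2 Bellman-type recursion and elicitation

Vassend's Bellman-type recursion adds one layer at a time. The proof of Theorem 2 repairs each step at a cost independent of the width of the layer, and Theorem 3 shows that these costs can accumulate.

The repair generally cannot use the local values that his elicitation algorithm requests. On a graph with no edges, let $u=\varepsilon$ on singletons and $u=0$ on all other sets. Then $\delta(u)\le2\varepsilon$ and the zero utility is within $\varepsilon$ of $u$, but the elicited local values sum to $n\varepsilon$. Our repair instead draws on the values of many large sets. We do not claim that it can be found with few queries.

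## 7 Conclusion

For every fixed out-degree bound $d\ge2$, we have determined the worst-case stability of the v-CMC up to constant factors. Probability and value share a loss proportional to the height of the causal graph. Value has an additional loss of order $n/\log n$.

We have not determined the exact polynomial factor in $d$, or the sharp rates for out-degree one. It would also be useful to have a graphical description of $K^{\rm cl}(G)$ for each individual DAG.

## Appendix A. Notes on scope

Vassend assumes *conditional consistency*: independence from a set implies independence from its subsets. Under this assumption his three forms of the v-CMC are equivalent. Imposing it would not change our constants.

First, a generic small perturbation of $u$ destroys every exact independence with $A,B\ne\emptyset$, which makes consistency vacuous. For a Jeffrey desirability one can perturb $U$ instead, since each such independence confines $U$ to a proper subspace. Defect and distance are continuous, so the lower bounds survive.

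Second, choose a positive distribution $p$ faithful to $G^{\rm Rev}$ (Meek, 1995). Adding a generic small multiple of $\log p$ to a compatible utility leaves exactly the independencies given by $v$-separation. These are consistent, so the approximating utilities can be taken consistent too.

## Appendix B. Gluing nearly additive functions

A *complex* is a family of subsets of a finite set, called *faces*, that contains all singletons and is closed under taking subsets. A function $\phi$ on faces is *$\eta$-additive* if $\phi(\emptyset)=0$ and
$$|\phi(I\cup J)-\phi(I)-\phi(J)|\le\eta$$
whenever $I,J$ are disjoint and $I\cup J$ is a face. For weights $w$, write $w(I)=\sum_{a\in I}w_a$.

We use the following theorem of Kalton and Roberts (1983): *if $\phi$ is $\eta$-additive on all subsets of a finite set, there are weights with $|\phi(I)-w(I)|\le45\eta$ for every $I$.*

**Lemma 2 (Gluing).** *Let $\phi$ be $\eta$-additive on a complex.*

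1. *If some random face contains each element with probability at least $\rho>0$, there are weights with $|\phi-w|\le225\eta/\rho$ on all faces.*
2. *If $\Omega$ is a set of at most $N$ elements and every face has at most $r$ elements outside $\Omega$, there are weights with $|\phi-w|\le(47\sqrt N+r)\eta$ on all faces.*

*Proof.* For each face $I$, choose Kalton–Roberts weights $w^I$ for the subsets of $I$.

(1) On every subset of $I\cap J$, the sums of $w^I$ and $w^J$ differ by at most $90\eta$. Treating the positive and negative differences separately gives
$$\sum_{a\in I\cap J}|w^I_a-w^J_a|\le180\eta.$$
Let $J$ be the random face, and put $w_a=\mathbb E[w^J_a\mid a\in J]$. For any face $I$,
$$\sum_{a\in I}|w_a-w^I_a|\le\rho^{-1}\,\mathbb E\sum_{a\in I\cap J}|w^J_a-w^I_a|\le180\eta/\rho.$$
Add the error $45\eta$ of $w^I$.

(2) Repeatedly remove from $\Omega$ a face with more than $\sqrt N$ elements, until the remainder contains no such face. This produces disjoint faces $J_1,\dots,J_t$ with $t\le\sqrt N$. Use the weights $w^{J_i}$ on $J_i$, and put $w_a=\phi(\{a\})$ elsewhere.

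Any face splits into its intersections with the $J_i$ and at most $\sqrt N+r$ singletons. The splitting costs at most $(t+\sqrt N+r)\eta$. Replacing $\phi$ by $w$ on the intersections costs at most $45t\eta$. ∎

## Appendix C. Proof of the upper bounds

We first construct a supply of compatible utilities.

A *gap* of $S$ is a connected component $D$ of the graph that $M_{\overline S}$ induces on $\overline S\setminus S$. For a gap $D$, put
$$P=\{v\in\overline S:F_v\cap D\ne\emptyset\},\qquad N=\Bigl(\bigcup_{v\in P}F_v\Bigr)\setminus D.$$
Then $D\subseteq P$ and $N=\partial_{\overline S}D\subseteq S$. We call $(D,P,x_N)$ a *record* of $x_S$, and write $\Gamma(x_S)$ for the set of all its records. Let $\hat x$ extend $x_S$ to $V$ by giving state $+1$ to every missing variable.

**Lemma 3 (Compatible extensions).** *For any functions $f_v$ of the families and any weights $w$ on records, the utility*
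$$\tilde u(x_S)=\sum_{v\in\overline S}f_v(\hat x_{F_v})-w\bigl(\Gamma(x_S)\bigr)\tag{3}$$
*is compatible.*

*Proof.* Each $v\in\overline S$ either has $F_v\subseteq S$ or belongs to the set $P$ of exactly one gap. In the second case, $f_v(\hat x_{F_v})$ is determined by that gap's record. So (3) is a linear combination of the functions $\mathbf 1[F_v\subseteq S]f_v(x_{F_v})$ and the indicators of records.

Fix a separated triple and put $W=\overline{A\cup B\cup C}$. For a function of the first kind, either all four terms of $\Delta$ vanish, or $v\in W$. In the latter case $F_v$ is a clique of $M_W$, so it misses $A$ or $B$. Either way $\Delta=0$.

Now fix a record $(D,P,y)$, arising from a set $S_0$. We claim that $P\subseteq\overline N$. Clearly $P\setminus D\subseteq N$. For $v\in D$, take a directed path from $S_0$ to $v$. Everything after its last node in $S_0$ lies in $D$, so that node lies in $N$. This proves the claim.

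Define
$$O=\{v\in V\setminus P:F_v\cap D\ne\emptyset\},\qquad D^+=D\cup\{v:\overline{\{v\}}\cap O\ne\emptyset\}.$$
Then the record belongs to $\Gamma(x_S)$ if and only if
$$N\subseteq S,\qquad x_N=y,\qquad S\cap D^+=\emptyset.\tag{4}$$
Necessity follows from the definitions. Conversely, (4) gives $P\subseteq\overline S$ and $O\cap\overline S=\emptyset$. So the nodes of $\overline S$ whose families meet $D$ are exactly those in $P$. These families connect $D$, and their other members lie in $S$. Hence $D$ is a gap of $S$ with the given record.

By (4), the indicator depends only on the part of the realization in $N\cup D^+$. It can have $\Delta\ne0$ only if $N\subseteq A\cup B\cup C$, $C\cap D^+=\emptyset$, and both $A$ and $B$ meet $N\cup D^+$.

Suppose all this holds. Then $P\subseteq W$, so $D$ is connected in $M_W$, and it avoids $C$. Every node of $N$ is adjacent to $D$. Every node of $A\cup B$ in $D^+\setminus D$ has a directed path to $O$. That path lies in $D^+\cap W$, so it avoids $C$, and it ends next to $D$. Thus $A$ and $B$ are joined in $M_W$ by a path avoiding $C$, a contradiction. ∎

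Closed sets have no gaps, so on a closed set $W$ the utility (3) equals $\sum_{v\in W}f_v(x_{F_v})$. For the rest of this appendix, fix $u$ and write $\delta=\delta(u)$.

**Proof of Theorem 2, part 1.** Let $L_j$ consist of the nodes whose longest outgoing directed path has length $j$. Put $V_j=L_0\cup\dots\cup L_j$ and $V_{-1}=\emptyset$. Each $V_j$ is closed, and $\partial_{V_j}A=\mathrm{Ch}(A)$ for every $A\subseteq L_j$.

Fix $j$. Consider the complex whose faces are the sets
$$I(A,x)=\{(v,x_{F_v}):v\in A\},\qquad A\subseteq L_j,$$
and define $\phi(I(A,x))=u(x_A\mid x_{\mathrm{Ch}(A)})$. The face determines everything on the right, so $\phi$ is well defined. For disjoint $A,B\subseteq L_j$,
$$\phi(I(A\cup B,x))=u(x_A\mid x_{B\cup\mathrm{Ch}(A\cup B)})+u(x_B\mid x_{\mathrm{Ch}(A\cup B)}).$$
Applying (1) to both terms shows that $\phi$ is $2\delta$-additive.

For uniform $x$, the face $I(L_j,x)$ contains each element with probability at least $2^{-d-1}$. Lemma 2(1) therefore gives weights $f_v(x_{F_v})$ that approximate $\phi$ to within $900\cdot2^d\delta$. One more application of (1) shows that, for every closed $W$,
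$$\Bigl|u(x_{W\cap L_j}\mid x_{W\cap V_{j-1}})-\sum_{v\in W\cap L_j}f_v(x_{F_v})\Bigr|\le\beta:=901\cdot2^d\delta.\tag{5}$$
Summing over $j$ gives
$$\Bigl|u(x_W)-\sum_{v\in W}f_v(x_{F_v})\Bigr|\le(h+1)\beta.\tag{6}$$
Lemma 3 with $w=0$ now proves the bound on $K^{\rm cl}$.

Suppose $u=\log p$, and put $c_v(x_{\mathrm{Ch}(v)})=\sum_{x_v}\exp f_v(x_{F_v})$. Take $W=V$ in (5), exponentiate, and sum over $x_{L_j}$. This gives $\bigl|\sum_{v\in L_j}\log c_v\bigr|\le\beta$.

The product $\tilde p=\prod_v\exp(f_v)/c_v$ is a Bayesian network on $G^{\rm Rev}$. It satisfies $|\log p-\log\tilde p|\le2(h+1)\beta$ at every complete outcome. Summing probabilities preserves this bound, so it holds on all sets. ∎

**Proof of part 2.** Consider the complex whose faces are the subsets of the sets $\Gamma(x_S)$. For a face $I$, let $D_I$ and $N_I$ be the unions of its sets $D$ and $N$. Define
$$\phi(I)=u(\hat x_{D_I}\mid x_{N_I}).$$
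Again, the face determines the right side.

If $I\subseteq\Gamma(x_S)$, then $\partial_{\overline S}D_I=N_I$. For disjoint $I,J\subseteq\Gamma(x_S)$,
$$\phi(I\cup J)=u(\hat x_{D_I}\mid\hat x_{D_J\cup N_{I\cup J}})+u(\hat x_{D_J}\mid x_{N_{I\cup J}}).$$
So $\phi$ is $2\delta$-additive, by (1). Since $u(x_S)=u(\hat x_{\overline S})-u(\hat x_{\overline S\setminus S}\mid x_S)$, inequality (1) also gives
$$\bigl|u(x_S)-u(\hat x_{\overline S})+\phi(\Gamma(x_S))\bigr|\le\delta.\tag{7}$$

Define the *size* of a record as the number of $v\in V$ whose family meets its gap. A family meets at most $d+1$ disjoint gaps. Hence a face has at most $(d+1)n/s$ records of size greater than $s$.

Put $b=1+3^{d+1}$. We claim that there are at most $nb^s$ records of size at most $s$. To describe a record, first name one node of $D$. Then repeatedly examine the first unexamined $v$, in a fixed order, whose family contains a known member of $D$. State whether $v\in P$. If it is, label each member of $F_v$ as being in $D$, in $N$ with state $+1$, or in $N$ with state $-1$.

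Each step has at most $b$ outcomes. Since the families of $P$ connect $D$, the process recovers the whole record, and the number of steps equals its size. A decision tree with branching at most $b$ has at most $b^s$ leaves of depth at most $s$. This proves the claim.

Take $s=\frac12\log_bn$, and apply Lemma 2(2) with $\Omega$ the set of records of size at most $s$. We obtain weights with
$$|\phi-w|\le2\delta\Bigl(47n^{3/4}+\frac{2(d+1)n}{\log_bn}\Bigr)=O\Bigl(\frac{d^2n}{\log n}\Bigr)\delta.$$
Use these weights and the functions $f_v$ from part 1 in (3). Inequalities (6) and (7) give the result. ∎

**Proof of part 3.** In (3), take $f_v=u(x_v\mid x_{\mathrm{Ch}(v)})$, and give each record the weight $u(\hat x_D\mid x_N)$. By (2), the first sum in (3) is within $n\delta$ of $u(\hat x_{\overline S})$.

Expand $u(\hat x_{\overline S\setminus S}\mid x_S)$ one gap at a time. By (1), each of the at most $n$ terms is within $\delta$ of the weight of its record. The total error is at most $2n\delta$. ∎

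## Appendix D. Proof of the lower bound on the cost per layer

The two remaining constructions share a lemma. Let $Z\subseteq V$, and let $T_i\subseteq Z$ for $i$ in a finite index set. Call functions $w_i$ of the realization $z$ of $Z$ *$\eta$-coherent* if, for all $z,z'$,
$$\sum_{i:\ z_{T_i}=z'_{T_i}}|w_i(z)-w_i(z')|\le\eta.$$

**Lemma 4 (Coherence bounds the defect).** *Let the $w_i$ be $\eta$-coherent. Let $e_i(x_S)\in[-1,1]$ depend only on $x_{S\cap J_i}$, and put*
$$u(x_S)=\sum_ie_i(x_S)\,\mathbb E_0[w_i\mid x_S].$$
*Fix disjoint $A,B,C$. Suppose that, for each $i$, either $e_i$ vanishes on all four sets appearing in $\Delta$, or $T_i\cup J_i$ misses $A$ or misses $B$. Then $|\Delta u|\le4\eta$.*

*Proof.* Discard the vanishing terms. Let $u_1$ be the sum of the terms for which $T_i\cup J_i$ misses $B$.

For $S=C$ or $S=A\cup C$, couple uniform completions of $x_S$ and $x_{S\cup B}$ so that they agree outside $B$. They then agree on every $T_i$ occurring in $u_1$, and $e_i(x_S)=e_i(x_{S\cup B})$ for these $i$. Coherence gives $|u_1(x_{S\cup B})-u_1(x_S)|\le\eta$. Hence $|\Delta u_1|\le2\eta$.

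The remaining terms miss $A$ and obey the same bound. ∎

**Proof of Theorem 4.**

*The code.* Let $E=\mathbb F_2^{d+1}$ and fix a nonzero $y^*\in E$. Take a variable $Z_y$ for each $y\in E\setminus\{0,y^*\}$. Let $\mathcal T$ consist of the $d$-sets $T$ for which $T\cup\{y^*\}$ is a basis of $E$. Then
$$|\mathcal T|=\frac{|E|^d}{d!}\prod_{j=1}^d(1-2^{-j})\ge\frac{|E|^d}{4\,d!}.$$
For $c\in E$, define the codeword $z(c)_y=(-1)^{c\cdot y}$ and the sign $\sigma_c=(-1)^{c\cdot y^*}$. Let $a_c(z)$ be the fraction of the sets $T\in\mathcal T$ on which $z$ agrees with $z(c)$. Put $\theta=11\cdot2^{-d}$, which is less than $1/2$.

For any $z$, at most $d^2$ values of $c$ have $a_c(z)>\theta$. To see this, extend $z$ to $E$ by the state $+1$, and let $\gamma_c$ be the average of $z_y(-1)^{c\cdot y}$ over $y\in E$. The agreement set has at most $|E|(1+\gamma_c)/2$ elements, so
$$a_c(z)\le4\cdot2^{-d}(1+\gamma_c)^d.$$
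This is less than $\theta$ unless $\gamma_c>1/d$. Parseval's identity $\sum_c\gamma_c^2=1$ now gives the claim.

Distinct codewords agree in at most $|E|/2$ places. The same count therefore gives $a_{c'}(z(c))<\theta$ for $c'\ne c$.

*The weights.* Let $g(a)=\max\{0,1-\theta/a\}$, with $g(0)=0$, and define
$$w_T(z)=\frac1{|\mathcal T|}\sum_{c\in E}\sigma_c\,\mathbf 1[z_T=z(c)_T]\,g(a_c(z)).$$
Fix $z,z'$ and $c$, and write $a\le a'$ for the two numbers $a_c(z),a_c(z')$. The contribution of $c$ to the coherence sum is at most
$$a\bigl(g(a')-g(a)\bigr)\le a\bigl(1-g(a)\bigr)\le\theta.$$
It is zero unless $a'>\theta$. So the weights are $2d^2\theta$-coherent. Also,
$$\sum_Tw_T(z(c))=\sigma_c(1-\theta).\tag{8}$$

*The graph.* A *block* consists of the nodes $Z_y$ and, for each $T\in\mathcal T$, a node $R_T$ with children $\{Z_y:y\in T\}$. It has $n_0\le2^{d(d+1)}$ nodes. Take $t=\lceil h/(3d^2)\rceil$ blocks.

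Between blocks $j+1$ and $j$, insert a balanced binary tree directed away from its root. The tree has one tip for each pair of nodes in block $j$, and that pair forms the children of the tip. Draw an arrow from every $Z$-node of block $j+1$ to the root of the tree.

The out-degree is $d$. The number of nodes is at most $tn_0^2\le2^{3d^2}h$, and we pad with isolated nodes to reach $n$. The height is at most
$$1+(t-1)\bigl(2d(d+1)+3\bigr)\le1+3d^2(t-1)\le h.$$

*The defect.* In block $j$, let $U_j=\sum_Tr_Tw_T(z)$, where $r_T$ is the state of $R_T$. Put $U=\sum_jU_j$ and $u_j=\mathbb E_0[U_j\mid\cdot\,]$, and let $u=\sum_ju_j$. Note that $\mathbb E_0U=0$.

Fix a separated triple and put $W=\overline{A\cup B\cup C}$. If $A\cup B\cup C$ meets a block above block $j$, then $W$ contains all the tips for block $j$. That block is then a clique of $M_W$, so $\Delta u_j=0$. Blocks that the triple does not meet also contribute nothing. Hence at most one block contributes.

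For that block, apply Lemma 4 with $J_T=\{R_T\}$ and $e_T=r_T\mathbf 1[R_T\in S]$. Its hypothesis holds because the family of $R_T$ is a clique whenever $R_T\in A\cup B\cup C$. Thus
$$\delta(u)\le8d^2\theta=88d^22^{-d}.$$

*The lotteries.* Fix all nodes outside the blocks at $+1$. Independently in each block, draw $c$ uniformly and set $z=z(c)$. Under $\mu_\pm$, set every $r_T$ in that block to $\pm\sigma_c$.

The family of $R_T$ is uniform under both lotteries, because $T\cup\{y^*\}$ is a basis. Every pair of nodes in a block also has the same law under both. This is clear for two $Z$-nodes and for two $R$-nodes, and a mixed pair is uniform because $y\notin\{0,y^*\}$. So all family marginals agree.

By (8), $U=\pm t(1-\theta)$ on the support of $\mu_\pm$. Lemma 1 bounds both constants below by
$$\frac{t/2}{88d^22^{-d}}\ge\frac{2^dh}{528d^4}.\qquad∎$$

## Appendix E. Proof of instability at height one

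**Proof of Theorem 5.**

*The code.* Split $\mathbb F_2^{m+1}$ by its last coordinate into $H_0$ and $H_1$, each of size $k$. We choose linear functionals $\ell_1,\dots,\ell_{16m}$ with the following property:

> $(*)$ For all $i,i'\in H_1$ and $g\in H_0\setminus\{0,i+i'\}$, some $t$ has $\ell_t(i)=\ell_t(i')=0$ and $\ell_t(g)=1$.

Such a $g$ is outside the span of $i$ and $i'$, so a random functional works with probability at least $1/8$. Since $k^3(7/8)^{16m}<1$, a suitable choice exists.

For $i\in H_1$, put $T_i=\{t:\ell_t(i)=0\}$. These sets are nonempty, by $(*)$ with $i=i'$. Discard any index that lies in no $T_i$. For $a\in H_0\cup H_1$, define the codeword $z(a)_t=(-1)^{\ell_t(a)}$.

*The weights.* Consider the complete bipartite graph between $H_0$ and $H_1$. The *direction* of an edge $\{a,b\}$ is $i=a+b\in H_1$. The codewords $z(a)$ and $z(b)$ agree on $T_i$. Call the edge *active* in a word $z$ if $z$ agrees with them there.

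Disjoint edges $\{a,b\}$ and $\{a',b'\}$, with $a,a'\in H_0$ and directions $i,i'$, cannot both be active. Indeed, $a+a'\notin\{0,i+i'\}$, so by $(*)$ the words $z(a)$ and $z(a')$ differ somewhere in $T_i\cap T_{i'}$.

The active edges thus meet pairwise, and so form a star. Choose a center of the star, arbitrarily if it has fewer than two edges. Let $\sigma(z)=+1$ if the center is in $H_0$, and $\sigma(z)=-1$ otherwise. Define
$$w_i(z)=\sigma(z)\,\mathbf 1[\text{some edge of direction }i\text{ is active in }z].$$

These weights are $2$-coherent. If $z$ and $z'$ agree on $T_i$, they have the same active edges of direction $i$. If two such directions have active edges, the stars share two edges and have the same center, so every difference vanishes. Otherwise at most one difference is nonzero, and it is at most $2$.

In the codeword $z(a)$, all $k$ edges at $a$ are active, one in each direction. Hence
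$$w_i(z(a))=\begin{cases}+1&a\in H_0,\\-1&a\in H_1,\end{cases}\qquad\text{for every }i.\tag{9}$$

*The graph and the utility.* Take a childless node $Z_t$ for each index $t$, and a childless node $Y_i$ for each $i\in H_1$. For each $i$ and each $t\in T_i$, add a node $R_{it}$ with arrows
$$Y_i\leftarrow R_{it}\to Z_t.$$
This graph has height one, out-degree two, and at most $16m+k+16mk\le25mk$ nodes. We identify $T_i$ with the corresponding set of $Z$-nodes.

Let $R_i=\{R_{it}:t\in T_i\}$, and let $\chi_i$ be the product of the states in $R_i$. Put
$$e_i(x_S)=\chi_i\,\mathbf 1[R_i\subseteq S,\ Y_i\notin S],\qquad u(x_S)=\sum_ie_i(x_S)\,\mathbb E_0[w_i\mid x_S].$$
A closed set that contains $R_i$ contains $Y_i$. So $u$ vanishes on closed sets.

*The defect.* Fix a separated triple, and let $J_i=R_i\cup\{Y_i\}$. Unless $R_i\subseteq A\cup B\cup C$ and $Y_i\notin C$, the function $e_i$ vanishes on all four sets. If both conditions hold, $Y_i$ is adjacent in $M_{\overline{A\cup B\cup C}}$ to every node of $R_i\cup T_i$. Since $Y_i\notin C$, the set $J_i\cup T_i$ cannot meet both $A$ and $B$. Lemma 4 gives $\delta(u)\le8$.

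*The distance.* Let $x^a$ be the partial realization that gives the $Z$-nodes the states $z(a)$, gives every $R$-node the state $+1$, and omits the $Y$-nodes. By (9), $u(x^a)=k$ for $a\in H_0$ and $u(x^a)=-k$ for $a\in H_1$.

Let $\tilde u$ be compatible. The $Z$-nodes form a closed set with no edges. Moreover, $T_i$ separates $R_i\cup\{Y_i\}$ from all other nodes in $M_V$. Therefore
$$\tilde u(x^a)=\sum_t\tilde u(x^a_{Z_t})+\sum_i\tilde u(x^a_{R_i}\mid x^a_{T_i}).$$
Each summand depends on $a$ only through $z(a)_{T_i}$ for some single $i$. The map $a\mapsto a+i$ is a bijection from $H_0$ to $H_1$ that preserves this restriction. So $\tilde u(x^a)$ has the same average over $H_0$ as over $H_1$. It follows that $|u(x^a)-\tilde u(x^a)|\ge k$ for some $a$.

*Jeffrey desirabilities.* Write $y_i$ for the state of $Y_i$. For $0<\tau<1/k$, take
$$p_\tau=2^{-n}\Bigl(1+\tau\sum_iy_i\chi_iw_i(z)\Bigr),\qquad U_\tau=\tau^{-1}\sum_iy_i.$$
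Then $p_\tau$ is a strictly positive distribution, and $U_\tau$ has mean zero under it. If $Y_i\notin S$, then
$$\tau^{-1}\,\mathbb E_{p_\tau}[y_i\mid x_S]=\frac{\mathbb E_0[\chi_iw_i\mid x_S]}{1+O(\tau)}=e_i(x_S)\,\mathbb E_0[w_i\mid x_S]+O(\tau).$$
Consequently, as $\tau\to0$ on this fixed graph,
$$\mathbb E_{p_\tau}[U_\tau\mid x_S]=\tau^{-1}\sum_{i:\,Y_i\in S}y_i+u(x_S)+O(\tau).$$
The first term is compatible, so it changes neither the defect nor the distance. Both therefore converge to those of $u$. ∎
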